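# Inverse Spectral Density of a Factor Model with Sparse VAR Idiosyncratics: How Much Proof Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bounds of Krampe and Margaritella (2024, Theorem 1) for the inverse spectral density of a factor model with sparse VAR idiosyncratic components. One exact identity splits the error into idiosyncratic, loading and factor contributions. It yields the general bounds in every operator norm, with a better dependence on the cross-sectional correlation. We then derive the explicit rates from the assumptions, importing only a general tail inequality. Under exact sparsity of the VAR we obtain the stated rates. Under approximate sparsity we show that the stated rates are false in general, for every estimator, and we prove a corrected version.

## 1. Introduction

The inverse spectral density matrix records which series of a large panel remain linked, at a given frequency, once all the others are controlled for. In their study of bank connectedness, Krampe and Margaritella (2024, KM henceforth) estimate it by combining principal components with a sparse vector autoregression (VAR). Their main theorem has two parts. The first bounds the error of the estimator by the errors of its ingredients. The second turns this into explicit rates.

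Their proof applies the Woodbury formula to both the true and the estimated matrix, expands the difference into seven products, and analyses the inner inverse separately. It also needs a convergence rate for the factor spectrum, and it imports the theory of the principal component and LASSO steps from Krampe and Margaritella (2021). In this paper, we show that much less is required.

*Why is no expansion needed?* We subtract the two spectral densities before inverting them. The resolvent identity then gives four terms, each containing exactly one estimation error. Apart from the precision matrices and the loadings, the only coefficient in these terms is the gain of the filter that extracts the factors, and its norm is of order $N^{-1/2}$.

*Why is no rate for the factor spectrum needed?* Its error is multiplied by the gain on both sides, so consistency is enough. The estimated factors are cross-sectional averages of the data, and consistency follows from a variance calculation. For the explicit rates, one elementary inequality handles all the sparse estimators.

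One claim of KM cannot be proved. Their explicit rates fail when the VAR is only approximately sparse (Proposition 1), and for that case we prove slower rates. Remark 1 lists how we read the rest of their statement and which versions of the sparse estimators we use.

We turn to related work. The closest results are KM and its precursor, Krampe and Margaritella (2021, Theorem 4). Termwise Woodbury expansions are also used for covariance matrices, as in Fan et al. (2011). Our identity uses the same algebra as the comparison of two Riccati recursions (de Souza, 1989) and the decomposition of a difference of pseudo-inverses (Wedin, 1973). The sparse steps adapt the cone argument for the LASSO (Negahban et al., 2012), the convexity argument of Rothman et al. (2008), and the thresholding argument of Krampe and Paparoditis (2020). The lower bound adapts the random-row construction of Cai and Zhou (2012). Our contribution is the shorter route that these ideas provide.

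## 2. Spectral density, factor model and estimation strategy

We observe $x_1,\dots,x_T\in\mathbb R^N$, where

$$x_t=\Lambda f_t+\xi_t,\qquad \xi_t=Bz_t+v_t,\qquad z_t=(\xi_{t-1}^\top,\dots,\xi_{t-p}^\top)^\top .$$

Here $B=(B^{(1)},\dots,B^{(p)})$, the number $r$ of factors is fixed, and $N,T\to\infty$. Fix a frequency $\omega$ and write $f_x(\omega)=\sum_h\mathbb E(x_tx_{t-h}^\top)e^{-\mathrm ih\omega}$. Define $f_f$ and $f_\xi$ likewise. With $\Sigma_v=\operatorname{Var}(v_t)$, $P=\Sigma_v^{-1}$ and $A=I-\sum_hB^{(h)}e^{-\mathrm ih\omega}$, the two precision matrices are

$$\Omega:=f_\xi(\omega)^{-1}=A^*PA,\qquad \Theta:=f_x(\omega)^{-1}=\big(\Lambda f_f(\omega)\Lambda^\top+\Omega^{-1}\big)^{-1}.$$

### 2.1 Estimation

Stack the observations as rows of $X=F\Lambda^\top+\Xi$. Write $\langle a,b\rangle$ for the average of $a_tb_t^\top$ over $1\le t\le T$, or over $p<t\le T$ in the VAR step.

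**(I) Factors.** Let the diagonal matrix $D$ hold the $r$ largest singular values of $X/\sqrt{NT}$, and let $\hat F/\sqrt T$ hold the corresponding left singular vectors. Set $\hat\Lambda=X^\top\hat F/T$, so that

$$\hat\Lambda^\top\hat\Lambda=ND^2,\qquad \hat F=XR,\qquad R:=\hat\Lambda D^{-2}/N. \tag{1}$$

The rotation matrix is $H=D^{-2}(\hat F^\top F/T)(\Lambda^\top\Lambda/N)$. The factor spectrum is estimated by the lag-window estimator

$$\hat S=\sum_{s,t}W_{st}\hat f_s\hat f_t^\top,\qquad W_{st}=T^{-1}K\big((s-t)/m_T\big)e^{-\mathrm i(s-t)\omega}.$$

**(II) Sparse VAR.** Put $\hat\xi_t=x_t-\hat\Lambda\hat f_t$, with lag vector $\hat z_t$. Row $j$ of $\hat B$ minimizes

$$(T-p)^{-1}\sum_{t>p}(\hat\xi_{jt}-b^\top\hat z_t)^2+2\mu_1\|b\|_1 .$$

We form $\hat A$ from the entrywise thresholded matrix $\operatorname{THR}(\hat B)$. As in Cai and Liu (2011), we require $|\operatorname{THR}(z)-z|\le\mu_2$, and $|\operatorname{THR}(z)|\le C|y|$ whenever $|z-y|\le\mu_2$.

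**(III) Innovations.** Put $\hat v_t=\hat\xi_t-\hat B\hat z_t$ and $\hat\Sigma_v=\langle\hat v,\hat v\rangle$. Let $\tilde P$ be the unsymmetrized CLIME estimator (Cai et al., 2011). Its $j$th column minimizes $\|b\|_1$ subject to $\|\hat\Sigma_vb-e_j\|_\infty\le\mu_3$. Let $\hat P$ be the graphical LASSO (Friedman et al., 2008), computed near $\tilde P$:

$$\hat P=\arg\min\Big\{\operatorname{tr}(\hat\Sigma_vZ)-\log\det Z+\mu_4\sum_{i,j}|Z_{ij}|\ :\ Z=Z^\top\succ0,\ \|Z-\tilde P\|_1\le\mu_5\Big\}.$$

The final estimators are $\hat\Omega=\hat A^*\hat P\hat A$ and $\hat\Theta=(\hat\Lambda\hat S\hat\Lambda^\top+\hat\Omega^{-1})^{-1}$.

## 3. Technical Details

We first fix the notation. For a matrix, $\|\cdot\|_l$ is the $\ell_l$ operator norm and $\|\cdot\|_F$ the Frobenius norm. The largest modulus of an entry is $\|\cdot\|_{\max}$, and the sum of all moduli is $|\cdot|_1$. Recall that $\|Z\|_l\le\max(\|Z\|_1,\|Z\|_\infty)$ for $l\in[1,\infty]$. Positive constants $c,C$ and $\rho<1$ do not depend on $N,T$. For random quantities, $a\lesssim b$ means that $a\le Cb$ with probability tending to one. Throughout,

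$$L=\Lambda H^{-1},\quad S=Hf_f(\omega)H^\top,\quad \Delta=\hat\Lambda-L,\quad E=\hat\Omega-\Omega,\quad M=\|P\|_1 .$$

### 3.1 Details on the Assumptions

**Assumption 1.** (*Moments, factors and loadings*) The vectors $\eta_t=(u_t^\top,v_t^\top)^\top$ are i.i.d. and centered, with $\operatorname{Cov}(u_t,v_t)=0$. For some $\zeta>8$ and all unit vectors $w$, $\mathbb E|w^\top\eta_t|^\zeta\le C$. The factors are $f_t=\sum_{j\ge0}\Psi^{(j)}u_{t-j}$ with $\|\Psi^{(j)}\|_2\le C\rho^j$. Both $F^\top F/T$ (in probability) and $\Lambda^\top\Lambda/N$ have positive definite limits.

**Assumption 2.** (*Sparsity and stability*) The companion matrix $\mathfrak A$ of the VAR satisfies $\|\mathfrak A^j\|_2\le C\rho^j$, and $\|P\|_2\le C$. For some $q,q_v\in[0,1)$ and possibly growing $k,k_v,k_\xi\ge1$,

$$\sum_h\max_i\sum_j|B^{(h)}_{ij}|^q\le k,\qquad \sum_h\max_j\sum_i|B^{(h)}_{ij}|^q\le k,$$

$$\max_j\sum_i|P_{ij}|^{q_v}\le k_v,\qquad \sup_\omega\|f_\xi(\omega)\|_\infty\le Ck_\xi,$$

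where $0^0=0$.

**Assumption 3.** (*Kernel*) $K$ is even, bounded, supported in $[-1,1]$ and continuous at $0$, with $K(0)=1$. Also, $m_T\to\infty$ and $m_T/T\to0$.

These conditions are taken from Assumptions 2–6 of KM. The next three are used in KM's proof, although they are not listed there.

**Assumption 4.** (*Implicit conditions*) $\|\Lambda\|_{\max}\le C$, the matrix $f_f(\omega)$ is nonsingular, and $\|\Omega\|_\infty\le Ck_\xi$.

Since $\mathfrak A^{p-1}$ contains an identity block, $1\le C\rho^{p-1}$, so $p$ is bounded. Hence $\|A\|_2\le C$ and $\|A^{-1}\|_2\le\sum_j\|\mathfrak A^j\|_2\le C$ at all frequencies. It follows that the eigenvalues of $\Sigma_v$, $\Omega$ and $\Gamma_z=\operatorname{Var}(z_t)$ lie in $[c,C]$.

For the explicit rates, define

$$\tau=\sqrt{\log N/T},\qquad \gamma=k_\xi/N+\tau^2,\qquad \bar k=k^{2/(2-q)},\qquad \lambda=\tau+\bar k\gamma,$$

$$\epsilon_v=k_v\lambda^{1-q_v},\qquad \epsilon_B=\big(\sqrt k\,\lambda^{1-q/2}\big)^{1-q}.$$

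**Assumption 5.** (*Growth and tuning*) $N=T^a$ with $a>0$ and $\zeta>4(1+a)$, and $M\epsilon_v+k\epsilon_B\to0$. The parameters $\mu_1,\dots,\mu_5$ are sufficiently large constant multiples, chosen in this order, of $\lambda$, $\sqrt k\lambda^{1-q/2}$, $M\lambda$, $\lambda$ and $M\epsilon_v$.

### 3.2 Details on the Error Bounds

The first lemma is deterministic and carries the argument.

**Lemma 1.** Suppose that $\Omega,\hat\Omega,S,\hat S,L^\top L/N$ and $\hat\Lambda^\top\hat\Lambda/N$ are Hermitian with eigenvalues in $[c,C]$, and that $\|L\|_{\max},\|\hat\Lambda\|_{\max}\le C$. Put $\delta=\|\Delta\|_{\max}+\|\hat S-S\|_2/N$. Then, for all $l\in[1,\infty]$,

$$\|\hat\Theta-\Theta\|_2\lesssim\|E\|_2+\delta,\qquad \|\hat\Theta-\Theta\|_l\lesssim\|E\|_\infty+\|\Omega\|_\infty\big(\|L^\top E\|_\infty/N+\delta\big).$$

The error in $\hat S$ is divided by $N$. For the general bounds, the following qualitative statement is therefore all we need about the factors.

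**Lemma 2.** Under Assumptions 1–4, the matrices $D,H$ and their inverses have norms $\lesssim1$, and $\hat S-S=o_P(1)$.

The next lemma is used only for the explicit rates.

**Lemma 3.** Under Assumptions 1–5,

$$\|\Delta\|_{\max}\lesssim\tau+k_\xi/N,\qquad \|\hat A-A\|_1+\|\hat A-A\|_\infty\lesssim k\epsilon_B,$$

$$\|\hat P-P\|_1\lesssim M\epsilon_v,\qquad |\hat P-P|_1\lesssim N\epsilon_v .$$

Its last bound says that the *average* column error of $\hat P$ does not involve $M$. This is what keeps an extra factor $k_\xi$ out of (4) below.

**Theorem 1.** Let Assumptions 1–4 hold, and let $l\in[1,\infty]$.

(a) Let $\hat\Omega$ be any Hermitian estimator, and suppose that $\|E\|_2+\|\Delta\|_{\max}=o_P(1)$. Then $\delta=\|\hat\Lambda-\Lambda H^{-1}\|_{\max}+o_P(1/N)$, and

$$\|\hat\Theta-\Theta\|_l=O_P\big(\|E\|_\infty+k_\xi\|E\|_2+k_\xi\delta\big), \tag{2}$$

$$\|\hat\Theta-\Theta\|_2=O_P\big(\|E\|_2+\delta\big). \tag{3}$$

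(b) For the estimator of Section 2.1, under Assumption 5,

$$\|\hat\Theta-\Theta\|_l=O_P\big(\bar k^2M(\epsilon_v+\epsilon_B)\big),\qquad \|\hat\Theta-\Theta\|_2=O_P\big(M\epsilon_v+k\epsilon_B\big). \tag{4}$$

Bound (3) is KM's spectral norm bound. Since $\|E\|_2\le\|E\|_\infty$, bound (2) sharpens their $O_P(k_\xi\|E\|_\infty+k_\xi^2\delta)$. Their two explicit rates are

$$k^2M\big(k_vC_\star^{1-q_v}+\sqrt k\,E_\star^{1-q/2}\big)\qquad\text{and}\qquad k_vMC_\star^{1-q_v}+k^{3/2}E_\star^{1-q/2}, \tag{5}$$

where $E_\star=\tau+kk_\xi/N+k\tau/\sqrt N$, $C_\star=E_\star+k\tau^2$ and $k\tau\to0$. For $q=0$ we have $\bar k=k$, $\epsilon_B=\sqrt k\lambda$ and $\lambda\asymp C_\star\asymp E_\star$. Thus (4) is exactly (5), for every $q_v\in[0,1)$.

**Remark 1.** Besides Assumption 4, this comparison uses the following conventions.

1. KM identify the loading error with its rate, which contains $k_\xi/N$, and absorb the error of the factor spectrum into it. We display that term in $\delta$. They also discard products of errors, which presupposes the consistency that we state explicitly.
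2. Stability bounds $p$, so their condition $p=T^b$ can only mean $p\le T^b$. Their moment condition $\zeta\ge4(1+a+b)$ implies ours.
3. Their Assumption 6(iii) mixes $\Sigma_v$ with its inverse. We impose sparsity on the inverse, as in Krampe and Margaritella (2021, Assumption 4). We also match the transposes and the factor $2\pi$ in the estimators to the population formulas.
4. KM allow several versions of steps (II) and (III), and their theorem does not specify the tuning. Part (a) covers every consistent version. Part (b) is proved for unit LASSO weights and the constraint in (III). If the unconstrained graphical LASSO has the accuracy $O_P(M\epsilon_v)$ that KM assert for it, then it equals $\hat P$ with probability arbitrarily close to one, once the constant in $\mu_5$ is large.

For $q>0$ the rates (4) are slower than (5). We do not claim that (4) is optimal, but some correction is unavoidable.

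**Proposition 1.** Let $0<q<1$, $q_v=0$, $N=T^2$ and $p=r=k=k_v=k_\xi=M=1$. For every estimator $\check\Theta$ there is a sequence of Gaussian models satisfying Assumptions 1, 2 and 4 along which

$$\liminf_{T\to\infty}\ \mathbb P\big(\|\check\Theta-\Theta\|_2\ge T^{-(1-q)/2}/5\big)\ge1/3 .$$

In this setting both rates in (5) have order $(\log T/T)^{1/2-q/4}=o(T^{-(1-q)/2})$, so both fail.

## 4. Conclusion

The error bounds for the inverse spectral density follow from one identity and the $N^{-1/2}$ size of the factor gain. This route needs no rate for the factor spectrum and saves a power of $k_\xi$. It recovers KM's explicit rates for exactly sparse VARs. For approximately sparse VARs those rates are unattainable in general, and (4) is a valid replacement.

## Appendix A. Proofs

**Proof of Lemma 1.** Define the gain $G=\Theta LS$. Since $\Theta^{-1}=LSL^\top+\Omega^{-1}$, we have

$$\Theta\Omega^{-1}=I-GL^\top,\qquad G=\Omega L(S^{-1}+L^\top\Omega L)^{-1}.$$

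The same relations hold for $\hat G=\hat\Theta\hat\Lambda\hat S$. Now

$$\Theta^{-1}-\hat\Theta^{-1}=\Omega^{-1}E\hat\Omega^{-1}-LS\Delta^\top-\Delta\hat S\hat\Lambda^\top+L(S-\hat S)\hat\Lambda^\top .$$

Multiplying by $\Theta$ on the left and by $\hat\Theta$ on the right gives

$$\hat\Theta-\Theta=(I-GL^\top)E(I-\hat\Lambda\hat G^*)-G\Delta^\top\hat\Theta-\Theta\Delta\hat G^*+G(\hat S^{-1}-S^{-1})\hat G^*. \tag{A.1}$$

Because $S^{-1}+L^\top\Omega L\succeq cNI$, and likewise with hats,

$$\|G\|_2+\|\hat G\|_2\lesssim N^{-1/2},\qquad \|G\|_\infty\lesssim\|\Omega\|_\infty/N .$$

Also $0\preceq\Theta\preceq\Omega$, $0\preceq\hat\Theta\preceq\hat\Omega$, $\|\Delta\|_2\lesssim\sqrt N\|\Delta\|_{\max}$ and $\|\hat S^{-1}-S^{-1}\|_2\lesssim\|\hat S-S\|_2$. Taking spectral norms in (A.1) proves the first bound.

For the second, use $\|Z\|_\infty\le\sqrt N\|Z\|_2$ for matrices with $N$ columns. It gives $\|G^*\|_\infty+\|\hat G^*\|_\infty\lesssim1$ and $\|\Delta^\top\hat\Theta\|_\infty\lesssim N\|\Delta\|_{\max}$. Hence $\|I-\hat\Lambda\hat G^*\|_\infty\lesssim1$ and $\|\Theta\|_\infty=\|\Omega(I-LG^*)\|_\infty\lesssim\|\Omega\|_\infty$. Taking $\|\cdot\|_\infty$ in (A.1) proves the case $l=\infty$. The other cases follow because $\hat\Theta-\Theta$ is Hermitian. ∎

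**Proof of Lemma 2.** Every coordinate of $f_t,\xi_t,x_t,v_t$ and $g_t:=\Lambda^\top\xi_t/\sqrt N$ has the form

$$y_t=\sum_{j\ge0}c_j^\top\eta_{t-j},\qquad \|c_j\|_2\le C\rho^j. \tag{A.2}$$

For two such series and any deterministic weight matrix $w$,

$$\operatorname{Var}\Big(\sum_{s,t}w_{st}y_sy'_t\Big)\le C\|w\|_F^2. \tag{A.3}$$

Indeed, for unit vectors $a,b$, the products $(a^\top\eta_s)(b^\top\eta_t)$ have bounded variance and are uncorrelated for different sets $\{s,t\}$. This proves (A.3) for one pair of lags, and Minkowski's inequality sums over the lags.

With $w=I/T$, (A.3) gives

$$\|\Xi\|_2^2/T\le\|\operatorname{Var}(\xi_t)\|_2+\|\langle\xi,\xi\rangle-\operatorname{Var}(\xi_t)\|_F=O_P(1+N/\sqrt T)=o_P(N).$$

By Weyl's inequality, the diagonal of $D$ is within $o_P(1)$ of the nonzero singular values of $F\Lambda^\top/\sqrt{NT}$. So $\|D\|_2,\|D^{-1}\|_2\lesssim1$.

Write $\hat\Lambda=\Lambda Q+U$, where $Q=F^\top\hat F/T$ and $U=\Xi^\top\hat F/T$. Then $\|Q\|_2,\|H\|_2\lesssim1$ and $\|U\|_2=o_P(\sqrt N)$. Since $HQ=D^{-2}(\hat\Lambda-U)^\top(\hat\Lambda-U)/N$, (1) gives $\|HQ-I\|_2\lesssim\|U\|_2/\sqrt N$. Therefore $\|H^{-1}\|_2\lesssim1$ and

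$$\|Q-H^{-1}\|_2\lesssim\|U\|_2/\sqrt N. \tag{A.4}$$

Finally, (1) gives $\hat S=R^\top\tilde f_xR$ with $\tilde f_x=\sum_{s,t}W_{st}x_sx_t^\top$. Each entry of $\tilde f_x$ has variance at most $Cm_T/T$, by (A.3). Its bias is at most $C\sum_h\rho^{|h|}\,|K(h/m_T)(1-|h|/T)_+-1|$, which tends to zero by dominated convergence. Thus $\|\tilde f_x-f_x\|_F=o_P(N)$. Since $\|R\|_2\lesssim N^{-1/2}$ and $R^\top\Lambda-H=D^{-2}U^\top\Lambda/N=o_P(1)$,

$$\hat S=R^\top(\Lambda f_f\Lambda^\top+f_\xi)R+o_P(1)=S+o_P(1).\qquad∎$$

**Proof of Lemma 3.** Since $M\ge c$, Assumption 5 implies that $\lambda$, $k\lambda^{1-q}$ and $k_v(M\lambda)^{1-q_v}$ tend to zero.

*Step 1: sample moments.* We use the following special case of Zhang and Wu (2017, Theorem 6.2). Let $Y_t\in\mathbb R^d$ be a centered, stationary, causal function of $(\eta_t)$, and let $Y_t'$ result from replacing $\eta_0$ by an independent copy. Suppose that, for some $m>2$ and all $t\ge0$,

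$$\max_j\|Y_{jt}-Y'_{jt}\|_{L^2}\le C\rho^t,\qquad \big\|\,\|Y_t-Y'_t\|_\infty\big\|_{L^m}\le\Phi\rho^t .$$

Then, with $\ell=1\vee\log d$ and for $x\ge C(\sqrt{n\ell}+\Phi n^{1/m}\ell^{3/2})$,

$$\mathbb P\Big(\Big\|\sum_{t=1}^nY_t\Big\|_\infty\ge x\Big)\le Cn\ell^{m/2}\Phi^m/x^m+Ce^{-cx^2/n}.$$

Let $y_t$ stack $f_t,g_t,\xi_t,v_t$ and their first $p$ lags. It has $O(N)$ coordinates of the form (A.2), so taking a maximum over them costs a factor $CN^{1/\zeta}$ in $L^\zeta$. By Hölder's inequality, the entries of $y_ty_t^\top-\mathbb Ey_ty_t^\top$ satisfy the conditions with $m=\zeta/2$ and $\Phi=CN^{2/\zeta}$. Since $(NT)^{2/\zeta}=T^{1/2-c}$, we may take $x=C\sqrt{T\log N}$. For either averaging range, this gives

$$\|\langle y,y\rangle-\mathbb Ey_ty_t^\top\|_{\max}\lesssim\tau. \tag{A.5}$$

The remaining steps are deterministic given (A.5) and the bounds in the proof of Lemma 2. In particular, they hold for all rows and columns at once.

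*Step 2: principal components.* Put $\delta_0=\tau+k_\xi/N$, and note that $\delta_0^2+\tau/\sqrt N\lesssim\gamma$. Let $\hat\Gamma=\langle\xi_{\cdot-h},\xi_{\cdot-h'}\rangle$ with $0\le h,h'\le p$. Fourier inversion gives $\|\mathbb E\hat\Gamma\|_\infty\le Ck_\xi$. Applying (A.5) to the pairs $(\xi,\xi)$ and $(\xi,g)$ then gives

$$\|\hat\Gamma\|_\infty/N\lesssim\delta_0,\qquad \|\hat\Gamma\Lambda\|_{\max}/N\lesssim k_\xi/N+\tau/\sqrt N\lesssim\gamma. \tag{A.6}$$

By Cauchy–Schwarz, $\|\hat\Lambda\|_{\max}^2\le\|\langle x,x\rangle\|_{\max}\lesssim1$, so $\|R\|_{\max}\lesssim1/N$. Hence $U=\langle\xi,f\rangle\Lambda^\top R+\langle\xi,\xi\rangle R$ satisfies $\|U\|_{\max}\lesssim\delta_0$. As $\Delta=U+\Lambda(Q-H^{-1})$, (A.4) yields $\|\Delta\|_{\max}\lesssim\delta_0$.

The projection $\Pi=\hat\Lambda D^{-2}\hat\Lambda^\top/N$ has $\|\Pi\|_1=\|\Pi\|_\infty\lesssim1$ and fixes $\hat\Lambda$. Thus

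$$\hat\xi_t=(I-\Pi)x_t=(I-\Pi)(\xi_t-\Delta Hf_t).$$

In the sample moments of $\hat\xi$, the terms containing $\Delta Hf_t$ have entries $\lesssim\delta_0\tau+\delta_0^2\lesssim\gamma$. Substituting $\hat\Lambda=\Lambda H^{-1}+\Delta$ and using (A.6) gives $\|\hat\Gamma\Pi\|_{\max}\lesssim\gamma+\delta_0^2$, and likewise for $\Pi\hat\Gamma$. Therefore

$$\|\langle\hat\xi_{\cdot-h},\hat\xi_{\cdot-h'}\rangle-\hat\Gamma\|_{\max}\lesssim\gamma. \tag{A.7}$$

*Step 3: one inequality for all sparse estimators.* Let $\sum_i|b_i|^q\le s$ and $\theta=1/(2-q)$. Hölder's inequality gives, for any vector $d$,

$$\sum_i\min(|b_i|,|d_i|)\le\sum_i|b_i|^{q\theta}|d_i|^{2(1-\theta)}\le s^\theta\|d\|_2^{2(1-\theta)}. \tag{A.8}$$

Moreover, $|b_i+d_i|-|b_i|\ge|d_i|-2\min(|b_i|,|d_i|)$. The first condition below therefore makes $\|d\|_1$ at most four times the left side of (A.8), and we obtain

$$\|b+d\|_1\le\|b\|_1+\tfrac12\|d\|_1\ \text{ and }\ \|d\|_2^2\le\nu\|d\|_1\quad\Longrightarrow\quad\|d\|_1\le16\,s\,\nu^{1-q}. \tag{A.9}$$

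The same holds with $q_v$ in place of $q$. Since $\|B\|_2\le C$, taking $d=b$ in (A.8) also gives $\|B\|_1+\|B\|_\infty\lesssim\bar k^{1/2}$.

*Step 4: the VAR.* Put $\tilde v_t=\hat\xi_t-B\hat z_t$. By (A.5), (A.7) and $\|B\|_\infty^2\lesssim\bar k$, the sample second moment matrix of $(\tilde v_t,\hat z_t)$ is entrywise within $C\lambda$ of $\operatorname{diag}(\Sigma_v,\Gamma_z)$.

Let $b$ be a row of $B$ and $b+d$ its estimate. Comparing the LASSO objectives, with $\|\langle\hat z,\tilde v\rangle\|_{\max}\le\mu_1/2$, gives

$$\max\{0,\ c\|d\|_2^2-C\lambda\|d\|_1^2\}\le d^\top\langle\hat z,\hat z\rangle d\le\mu_1\big(\|d\|_1+2\|b\|_1-2\|b+d\|_1\big).$$

So (A.9) applies with $\nu=C\lambda(1+\|d\|_1)$, and $\|d\|_1\lesssim k\lambda^{1-q}(1+\|d\|_1)$. Since $k\lambda^{1-q}\to0$, we get $\|d\|_1\lesssim k\lambda^{1-q}$ and $\|d\|_2^2\lesssim k\lambda^{2-q}$.

In particular, $\|\hat B-B\|_{\max}\le\mu_2$. Consequently

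$$|\operatorname{THR}(\hat B_{ij})-B_{ij}|\lesssim\min(|B_{ij}|,\mu_2)\le|B_{ij}|^q\mu_2^{1-q}.$$

Summing over rows or columns proves the bound for $\hat A-A$.

*Step 5: the innovations.* The LASSO optimality conditions give $\|\langle\hat z,\hat v\rangle\|_{\max}\le\mu_1$. Also,

$$\hat\Sigma_v=\langle\tilde v,\tilde v\rangle-\langle\tilde v,\hat z\rangle(\hat B-B)^\top-(\hat B-B)\langle\hat z,\hat v\rangle .$$

Since $\|\hat B-B\|_\infty\lesssim1$, it follows that $\|\hat\Sigma_v-\Sigma_v\|_{\max}\lesssim\lambda$.

Each column $b$ of $P$ is therefore feasible for CLIME. Its estimate $b+d$ satisfies $\|b+d\|_1\le\|b\|_1$ and

$$c\|d\|_2^2\le d^\top\Sigma_vd\le2\mu_3\|d\|_1+C\lambda\|d\|_1^2 .$$

As in Step 4, (A.9) gives $\|\tilde P-P\|_1\lesssim k_v(M\lambda)^{1-q_v}\lesssim M\epsilon_v$.

Thus $P$ is feasible in (III), and every feasible $Z$ has $\|Z-P\|_2\le\|Z-P\|_1\le2\mu_5\to0$. The feasible set is then compact and convex, and its members have eigenvalues in $[c,C]$. So $\hat P$ exists, and $V=\hat P-P$ satisfies $\|V\|_1\lesssim M\epsilon_v$.

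On this set, the second derivative of $-\log\det Z$ in direction $V$ is $\operatorname{tr}(Z^{-1}VZ^{-1}V)\ge c\|V\|_F^2$. Comparing the objectives at $\hat P$ and $P$, with $\mu_4\ge2\|\hat\Sigma_v-\Sigma_v\|_{\max}$, gives

$$c\|V\|_F^2\le\mu_4\big(\tfrac12|V|_1+|P|_1-|P+V|_1\big).$$

Apply (A.9) to the vectorized matrices, with $s=Nk_v$ and $\nu=C\lambda$. This gives $|V|_1\lesssim N\epsilon_v$. ∎

**Proof of Theorem 1.** (a) By Lemma 2 and $\|E\|_2+\|\Delta\|_{\max}=o_P(1)$, the conditions of Lemma 1 hold with probability tending to one, and $\delta=\|\Delta\|_{\max}+o_P(1/N)$. It remains to insert $\|\Omega\|_\infty\le Ck_\xi$ and $\|L^\top E\|_\infty/N\le\|L\|_2\|E\|_2/\sqrt N\lesssim\|E\|_2$.

(b) Write $E=E_1+E_2$, where

$$E_1=\hat A^*(\hat P-P)\hat A,\qquad E_2=(\hat A-A)^*P\hat A+A^*P(\hat A-A).$$

By Step 3 above and Lemma 3, both $A$ and $\hat A$ have spectral norm $\lesssim1$, and $\ell_1$ and $\ell_\infty$ norms $\lesssim\bar k^{1/2}$. Hence $\|\Omega\|_\infty\lesssim\bar kM$, and Lemma 3 gives

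$$\delta\lesssim\lambda\le\epsilon_v,\qquad \|E\|_2\lesssim M\epsilon_v+k\epsilon_B\to0,\qquad \|E\|_\infty\lesssim\bar kM(\epsilon_v+k\epsilon_B),$$

$$\|L^\top E\|_\infty/N\lesssim|E_1|_1/N+\|E_2\|_2\le\|\hat A\|_\infty^2|\hat P-P|_1/N+\|E_2\|_2\lesssim\bar k\epsilon_v+k\epsilon_B .$$

Lemma 1 applies as in (a). Since $k\le\bar k$, it yields (4). ∎

**Proof of Proposition 1.** Let $s=\lfloor T^{q/2}\rfloor$ and $n=sT=o(N)$. Split $x_t$ into blocks of sizes $n$, $n$ and $N-2n$. Take $\eta_t\sim\mathcal N(0,I)$ and $f_t=u_t$, with loadings $0$ on the first two blocks and $1$ on the third. Let $B$ vanish except for its $(1,2)$ block $Z$. The $(1,2)$ block of $\Theta$ is then $-e^{-\mathrm i\omega}Z$.

Divide the columns of $Z$ into $s$ groups of size $T$, and draw the rows independently. With probability $1/2$ a row is zero. Otherwise it equals $T^{-1/2}$ at one uniformly chosen position in each group, and zero elsewhere. By Chernoff's bound, with probability at least $1-ne^{-s/6}\to1$ no column has more than $s$ nonzero entries. On this event $B^2=0$, $\|B\|_1,\|B\|_\infty\le1$, and the assumptions hold with the stated parameters.

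Consider testing whether row $i$ is zero, even with the second block $x^{(2)}_0$ revealed. Given the second block, only the $i$th series is informative. Let $b,b'$ be independent nonzero rows, with overlap $J\sim\operatorname{Bin}(s,1/T)$. For large $T$, the $\chi^2$ divergence between the two hypotheses satisfies

$$1+\chi^2=\mathbb E\exp\Big\{\sum_{t=1}^T(b^\top x^{(2)}_{t-1})(b'^\top x^{(2)}_{t-1})\Big\}=\mathbb E\big[(1-J/T)^2-s^2/T^2\big]^{-T/2}\le\mathbb E\,e^{2J+s^2/T}\to1 .$$

So every test errs with probability at least $1/2-o(1)$.

Now declare row $i$ nonzero when the $i$th row sum of the $(1,2)$ block of $\check\Theta$ exceeds $s/(2\sqrt T)$ in modulus. The expected fraction of wrong decisions is at least $1/2-o(1)$. With probability at least $1/3-o(1)$, therefore, a quarter of the row sums have error at least $s/(2\sqrt T)$. Applying the $(1,2)$ block of $\check\Theta-\Theta$ to the unit vector $n^{-1/2}(1,\dots,1)^\top$ then gives $\|\check\Theta-\Theta\|_2\ge s/(4\sqrt T)$.

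This probability bound is an average over $Z$, and inadmissible $Z$ have probability $o(1)$. It therefore holds for some admissible $Z$ at each large $T$. ∎
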